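# Beyond Block Verification: Speculative Simulation via Sticky Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling keeps a prefix of a cheap draft and discards the rest. Block verification chooses this prefix optimally, yet a persistent drafter error still forces a number of target calls linear in the time horizon. We show that Markov targets can do exponentially better. Our scheme, *sticky verification*, uses reflections to steer a corrected trajectory back onto the draft, so that evaluations made after a rejection remain usable. Its output has exactly the target law.

We analyze Gaussian transitions with a common constant variance. Suppose the drafter contracts on a time scale $\tau$ and its drift error is at most $\varepsilon$, with $\varepsilon^2\tau\le1/32$. Then $K$ steps take at most $\log_2K+3$ parallel calls and $2K$ evaluations in expectation, in any dimension and for merely measurable target drifts. For contractive lattice drafters with local errors, the required accuracy is independent of the system size. For drafters with one metastable coordinate and a fast contracting bath, an error of order $1/(1+H)$ suffices at small step sizes, where $H$ is the barrier height. Conversely, if $\varepsilon^2\tau$ exceeds a squared logarithm, every algorithm with polynomial work needs $\tilde\Omega(\varepsilon^2T)$ calls on a horizon $T$ in the worst case.

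## 1 Introduction

Speculative sampling simulates an expensive sequential model with the help of a cheap one (Leviathan et al., 2023; Chen et al., 2023). The drafter proposes several states, the target is evaluated at all of them in parallel, and a coupling decides which to keep. De Bortoli et al. (2025) and Hu et al. (2025) brought the method to diffusions through the reflection coupling. Kosmala et al. (2026) applied it to molecular dynamics.

Soen et al. (2026) recently adapted block verification (Sun et al., 2025) to Gaussian transitions. They ask whether it admits a deterministic correction, and they conjecture that it extends to second-order Langevin integrators. Block verification is optimal among verifiers that return a prefix of one draft and one further state (Sun et al., 2025; Thomas et al., 2026). It might therefore seem to be the best that a given drafter allows. If so, the speedup would saturate as processors are added, and would vanish for large systems.

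Discarding the suffix is natural for a language model, where one changed token changes every later context. A Markov chain is different. Once a corrected trajectory meets the draft again, the target evaluations along the draft are valid again. We arrange these meetings and count how many calls they save.

Our contributions are the following.

- *Sticky verification.* We give an exact sampler that repeats the reflection coupling between successive trajectories (Algorithm 1, Proposition 3).
- *Logarithmically many calls.* For contractive drafters with small local errors, $K$ steps of an $N$-site system take $O(\log(NK))$ calls. The error threshold does not depend on $K$, $N$ or the step size (Theorem 4).
- *Rare events.* For one metastable coordinate driving a fast bath, a small step size and an error of order $1/(1+H)$ give $O(\log K+H+1)$ calls. The mixing time, which can be exponential in $H$, does not enter (Theorem 5).
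- *Second-order integrators.* A logarithmic bound holds whenever the drafter has a contractive coupling and the error has a small Lipschitz constant (Theorem 6).
- *A threshold.* For an Ornstein–Uhlenbeck drafter, the accuracy condition of Theorem 4 is necessary up to logarithmic factors for all algorithms with polynomial work (Theorem 7).

We also show that block verification itself can use reflection as its correction, at no loss in acceptance (Proposition 2).

**Notation.** $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$.

*Table 1. Expected calls for a contractive lattice drafter with a small fixed local error of size $\varepsilon$ at each of $N$ sites.*

| Verification | What is kept | Calls |
|---|---|---|
| Sample or block | A prefix | $\Omega(\min\{K,N\varepsilon^2T\})$ |
| Sticky | Any set of sites and times | $O(\log(NK))$ |

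## 2 Speculative Simulation

**Drafter and target models.** Fix a step size $\delta$, a horizon $T=K\delta$ and an initial state $Y_0$. The target is
$$Y_{k+1}\sim\mathcal N\big(m_k(Y_k)+\delta e_k(Y_k),\,\delta I\big),\qquad 0\le k<K.\tag{1}$$
The drafter is the same chain with $e_k=0$. We call the measurable function $e_k$ the *drift error*. For Langevin dynamics with energy $U$ and surrogate $\hat U$, we have $m_k(x)=x-\delta\nabla\hat U(x)$ and $e_k=\nabla\hat U-\nabla U$.

An *evaluation* computes $e_k(x)$ at one pair $(k,x)$. A *call* is a batch of evaluations made in parallel. Running the drafter is not counted.

**Reflection coupling.** Let $\phi_\mu$ be the density of $\mathcal N(\mu,\delta I)$. The procedure $\mathrm{Reflect}(x;\mu\to\mu')$ returns $x$ with probability $\min\{1,\phi_{\mu'}(x)/\phi_\mu(x)\}$. Otherwise it returns the mirror image of $x$ in the hyperplane bisecting $\mu$ and $\mu'$. It turns a sample of $\phi_\mu$ into a sample of $\phi_{\mu'}$ (Bou-Rabee et al., 2020).

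**Prefix verification.** A round of a prefix verifier draws one path from the drafter, makes one call, and appends a prefix of the path and at most one further state. Exactness requires that, given the past, the rest of the output follows (1).

**Proposition 1.** *If $\|e_k(x)\|\ge\varepsilon$ for all $k,x$, then every exact prefix verifier makes at least $\frac12\min\{K,\varepsilon^2T/8\}$ calls in expectation, whatever the draft size.*

Soen et al. rule out reflection-style corrections for the acceptance coins of their algorithm. Different coins remove the obstruction. For a draft of size $\gamma$, let $w_j$ be the target-to-drafter density ratio of the $j$th transition. Set $\alpha_0=1$ and
$$\alpha_j=\min\{1,\alpha_{j-1}w_j\},\qquad \pi_j=\frac{\max\{1,w_j\}}{1+w_j},\qquad v_j=\big(\alpha_j\pi_{j+1}-(1-\pi_{j+1})\big)_+.$$

**Proposition 2.** *Toss independent coins with success probabilities $v_j/(v_j+1-\alpha_j)$ for $0\le j<\gamma$, where $0/0=1$, and $\alpha_\gamma$ for $j=\gamma$. Keep the draft up to the last success. Append the mirror image of the next drafted state, or a target step if the whole draft was kept. This verifier is exact. Given the first $j$ drafted states, it keeps them with probability $\alpha_j$, as block verification does.*

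Reflection thus suffices for optimal prefix verification. To escape Proposition 1, we must keep more than a prefix. All proofs are in the appendices.

## 3 Sticky Verification

### 3.1 The Algorithm

Split the state into $N$ blocks $x=(x_1,\dots,x_N)$ of any dimensions, called *sites*. The choice $N=1$ is allowed.

> **Algorithm 1: Sticky verification**
>
> 1. Draw a path $X^0_{0:K}$ from the drafter. Store its means $\mu^0_k=m_k(X^0_k)$.
> 2. For $r=1,2,\dots$:
>    - **Call.** Compute $e_k(X^{r-1}_k)$ for all $k<K$, reusing stored values at unchanged states.
>    - **Sweep.** Set $X^r_0=Y_0$. For $k=0,\dots,K-1$, set
>    $$\mu^r_k=m_k(X^r_k)+\delta e_k(X^{r-1}_k),$$
>    and, independently at each site $i$,
>    $$X^r_{k+1,i}=\mathrm{Reflect}\big(X^{r-1}_{k+1,i};\ \mu^{r-1}_{k,i}\to\mu^r_{k,i}\big).$$
>    - **Stop.** If $X^r=X^{r-1}$, return this path.

For $N=1$, the first sweep is ordinary sample verification up to the first rejection. The sweep then continues, and the reflected noise gives the two paths repeated chances to merge. Only the stretches on which they differ are evaluated again. Let $R$ be the number of calls.

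**Proposition 3.** *For every drafter and target of the form (1), we have $R\le K+1$, and the output has exactly the law of $Y_{0:K}$.*

A sweep can start a new disagreement only where the previous sweep had one. Our bounds show that the total amount of disagreement, suitably weighted, shrinks geometrically.

### 3.2 Contractive Drafters

Write $\|x\|_1=\sum_i\|x_i\|$, and let $\mathrm{ham}(x,y)$ count the sites at which $x$ and $y$ differ. Consider the following conditions, for all $k,x,y$.

- **(A1)** $\|e_k(x)\|_1\le\eta N$ and $\|e_k(x)-e_k(y)\|_1\le\eta\,\mathrm{ham}(x,y)$.
- **(A2)** $\sum_i\big(\|m_{k,i}(x)-m_{k,i}(y)\|-\|x_i-y_i\|\big)_+\le\delta L\|x-y\|_1$.
- **(A3)** $\|m_k(x)-m_k(y)\|_1\le(1-\delta/\tau)\|x-y\|_1$, where $\tau\ge\delta$.

Condition (A1) needs no continuity. If each site has error at most $\varepsilon$ and influences the errors of at most $n$ sites, it holds with $\eta=2n\varepsilon$. When $N=1$, (A3) implies (A2) with $L=0$. In that case (A3) holds for any $(1/\tau)$-strongly convex surrogate whose gradient is $(1/\delta)$-Lipschitz.

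**Theorem 4.** *Assume (A1) and (A2).*

*(a) If (A3) holds and $\theta:=\eta\sqrt{2\tau(1+L\tau)}\le1/2$, then*
$$\Pr[R>r]\le NK\theta^r,\qquad \mathbb E R\le\frac{\log(NK)}{\log(1/\theta)}+3.$$
*For $N=1$, the expected number of evaluations is at most $K/(1-\theta)$.*

*(b) Without (A3), and for any $\eta$, we have $\mathbb ER\le C\big(1+(\eta^2+L)T+\log(NK)\big)$.*

For $N=1$ and $\|e_k\|\le\varepsilon$, part (a) applies when $\varepsilon^2\tau\le1/32$. On $\gamma$ processors, splitting each call into batches gives at most
$$\frac{K}{(1-\theta)\gamma}+\log_2K+3$$
batches in expectation. With a fixed imperfect drafter, the reduction in sequential target work is therefore linear in $\gamma$, up to $\gamma\asymp K/\log K$.

### 3.3 Metastable Drafters

Long trajectories matter most when mixing is slow, and then a condition such as $\varepsilon^2\tau\le1/32$ is prohibitive. Our next result removes the mixing time for a model with one reaction coordinate.

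Take two sites, $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $V\ge0$ be any $C^2$ function supported in $[-1,1]$. It may have any number of barriers. Put $H=\max V$ and $\Lambda=1+\max|V''|$. Assume
$$m_{k,1}(s,z)=s-\delta\,(s+V'(s)),$$
$$\|m_{k,2}(s,z)-m_{k,2}(s',z')\|\le(1-\delta/\tau)\|z-z'\|+\delta\Lambda\mathbf 1\{s\ne s'\}.\tag{2}$$
Here $\tau$ describes only the bath $z$. The error may depend arbitrarily on time and on the whole state.

**Theorem 5.** *There are universal constants $c,C$ with the following property. Assume (2) and*
$$\sup_{k,x}\|e_k(x)\|\le\varepsilon\le\frac{c}{1+H},\qquad \delta\le\tau\le c\Lambda^{-2},\qquad\delta\le c\Lambda^{-6}.$$
*Then, for every $K$, $d$ and $Y_0$,*
$$\mathbb ER\le\log_2K+C(1+H),$$
*and the expected number of evaluations is at most $C(1+H)K$.*

Consider a barrier of fixed shape and growing height. Then $\Lambda$ is proportional to $H$, while a crossing takes time $e^{(2+o(1))H}$. On that horizon, with inverse-polynomial $\delta$, Algorithm 1 makes $O(H)$ calls. If the error has norm $c/(1+H)$ everywhere, Proposition 1 forces $e^{(2+o(1))H}$ calls on block verification.

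The difficulty is that a disagreement at the top of a barrier can last exponentially long. We therefore weight each disagreement by roughly $e^{2V(s)}$, and show that this weighted total contracts.

### 3.4 Second-Order Integrators

Now allow degenerate noise:
$$Y_{k+1}=m_k(Y_k)+\Sigma U_k,\qquad U_k=\delta e_k(Y_k)+\sqrt\delta Z_k,\qquad Z_k\sim\mathcal N(0,I).\tag{3}$$
This includes the ABOBA integrator with force $F$ and damping $a\in(0,1)$:
$$\bar x=x+\tfrac\delta2v,\qquad v'=av+\tfrac{(1+a)\delta}2F(\bar x)+\sqrt{1-a^2}\,Z,\qquad x'=\bar x+\tfrac\delta2v'.$$
For a surrogate force $\hat F$, take $\sigma=\sqrt{(1-a^2)/\delta}$, $\Sigma u=\sigma(\delta u/2,u)$ and $e=(1+a)(F-\hat F)(\bar x)/(2\sigma)$. Proposition 2, applied to the inputs $U_k$, gives block verification for this integrator.

To go further, suppose we have a function $\rho\ge0$ with $\rho(0)=0$ and $\rho(v+\Sigma u)\le\rho(v)+\|u\|$. Suppose also that for each $k,x,y$ we have a coupling $(Z,Z')$ of standard Gaussians, in which $Z$ can be sampled given $Z'$, such that
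$$\mathbb E\rho\big(m_k(x)-m_k(y)+\sqrt\delta\,\Sigma(Z-Z')\big)\le(1-\delta/\tau)\rho(x-y).\tag{4}$$
A fixed stable linear drafter satisfies this with $Z=Z'$ and an adapted norm. Couplings of this type for nonconvex energies go back to Eberle (2016) and Eberle et al. (2019). We take (4) as a hypothesis.

Sweep $r$ now uses the input $U^r_k=\delta e_k(X^{r-1}_k)+\sqrt\delta Z^r_k$. If $X^r_k=X^{r-1}_k$, obtain it from $U^{r-1}_k$ by reflection. Otherwise draw $Z^r_k$ given $Z^{r-1}_k$ from the coupling (4).

**Theorem 6.** *This algorithm is exact for (3). Suppose that $\|e_k(x)-e_k(y)\|\le(\theta/\tau)\rho(x-y)$ with $\theta\le1/2$, and that $\mathbb E\|e_k(X^0_k)\|\le M$ for all $k$. Then*
$$\mathbb ER\le4+\frac{\big(\log(\sqrt\delta KM)\big)_+}{\log(1/\theta)}.$$

The size of the error enters only through a logarithm, so it may grow polynomially with the dimension.

### 3.5 Limits of Reusing the Draft

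**Theorem 7.** *Let $m_k(x)=(1-\delta/\tau)x$, $Y_0=0$ and $\delta\varepsilon^2\le1$. Let $Q\ge1$ and $\lambda=\log(2QK)$, and suppose $\varepsilon^2\tau\ge C\lambda^2$. In some dimension $d\le C\lambda$, the following holds.*

*For every randomized algorithm that makes at most $Q$ evaluations in fewer than $c\varepsilon^2T/\lambda^2-2$ calls, there is an error with $\sup\|e_k\|\le\varepsilon$ for which the output is at total variation distance at least $3/4$ from $Y_K$.*

For this drafter and polynomial work, there are thus two regimes. Below a constant value of $\varepsilon^2\tau$, logarithmically many calls suffice. Above a squared logarithm, the worst-case cost is $1+\varepsilon^2T$ up to logarithmic factors, and Theorem 4(b) attains it. The same algorithm covers both regimes without knowing $\varepsilon$ or $\tau$.

## 4 Related Work

**Speculation and fixed-point iteration.** Anari et al. (2025) verify whole sequences and obtain $\tilde O(\sqrt d)$ rounds from a denoising oracle. Our mean update is the correction used in Parareal (Lions et al., 2001). Picard-type samplers (Shih et al., 2023; Anari et al., 2024) hold the noise fixed, and their standard guarantees require a Lipschitz drift and grow with the horizon. Speculative Jacobi decoding reuses predictions made after a rejection (Teng et al., 2025), and So et al. (2025) maximally couple its successive iterates. Liu and Yin (2025) use correlated sampling to parallelize Glauber dynamics under a bounded-influence condition similar to (A1).

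**Time-parallel simulation.** Simulating segments separately and repairing their joins by coalescence is an old idea (Lin and Lazowska, 1991; Neal, 2002). Those methods already remove the horizon for rapidly coupling chains, but their depth is governed by the coupling time. In Theorem 5 the drafter carries a correction across that time within one sweep. Parallel replica dynamics (Voter, 1998; Le Bris et al., 2012) targets rare events. It requires a definition of the metastable states and is biased at finite decorrelation times.

**Couplings and lower bounds.** Sticky couplings of processes with different drifts are due to Eberle and Zimmer (2019), and were developed in discrete time by Durmus et al. (2024). We iterate them to obtain a sampler. Sitewise reflection and concave distances follow Eberle (2016), and distances built from a one-dimensional Poisson equation follow Chen and Wang (1997). Theorem 7 uses the hidden-chain method of Nemirovski (1994). Kou and Wang (2026) give a related argument for score oracles.

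## 5 Discussion

For Markov targets, the optimality of block verification depends on the decision to keep only a prefix. Under the conditions above, keeping the rest changes the number of calls from linear to logarithmic.

The results have several limits. The drafter still runs sequentially, so its cost caps the wall-clock gain, and we report no experiments. The horizon-free bounds concern Langevin-type drafters, whereas denoising diffusions are generally not contractive. Theorem 5 treats one slow coordinate, whose drafted motion does not depend on the bath. Extending it to many interacting metastable coordinates remains open.

## Appendix A. General Results

**Brownian representation.** Let $P_t$ be Brownian motion started at $\mu$, and let $\zeta$ be the time it hits the hyperplane bisecting $\mu$ and $\mu'$. Let $P'_t$ be the mirror image of $P_t$ before $\zeta$, and equal to $P_t$ afterwards. Then $P'$ is Brownian motion started at $\mu'$. By the reflection principle, $P_\delta$ has density $(\phi_\mu-\phi_{\mu'})_+$ on $\{\zeta>\delta\}$. Hence $(P_\delta,P'_\delta)$ has the law of the reflection coupling.

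**Lemma 8.** *Let $D$ be the distance between the input and the output of the reflection coupling, and let $v=\|\mu-\mu'\|$. For $\ell>0$, put $h(x)=\ell^2(1-e^{-x/\ell})$, so that $0\le h'\le\ell$. Then*
$$\mathbb ED=v,\qquad \Pr[D>0]\le v/\sqrt\delta,\qquad \mathbb Eh(D)+2\delta\Pr[D>0]\le h(v)+2\delta v/\ell.$$

*Proof.* The distance $D_t=\|P_t-P'_t\|$ is a Brownian motion with variance $4t$, started at $v$ and absorbed at zero. It is a martingale, which gives the first claim. The second is the usual bound on the total variation distance between the two Gaussians. For the third, use Itô's formula and $h''(x)\le-1+x/\ell$:
$$\mathbb Eh(D_\delta)-h(v)=2\,\mathbb E\int_0^\delta h''(D_t)\mathbf 1\{t<\zeta\}\,dt\le-2\delta\Pr[\zeta>\delta]+2\delta v/\ell.\qquad\square$$

**Proof of Proposition 3.** Define the sweeps for all $r$, ignoring the stopping rule. Let $\mathcal F_k$ be generated by all $X^r_l$ with $r\ge0$ and $l\le k$. Every $\mu^r_k$ is $\mathcal F_k$-measurable, and the randomness used at step $k$ is independent of $\mathcal F_k$. Induction on $r$ gives
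$$X^r_{k+1}\mid\mathcal F_k\sim\mathcal N(\mu^r_k,\delta I).\tag{5}$$
Moreover, given $\mathcal F_k$, the sites are independent, and consecutive sweeps are reflection coupled at each site.

We claim that $X^r_k$ is constant for $r\ge k$. This holds for $k=0$. If it holds for $k$, then $\mu^r_k$ is constant for $r\ge k+1$. Reflection between equal means is the identity, so the claim holds for $k+1$.

Put $Y_k=X^k_k$. Then $\mu^{k+1}_k=m_k(Y_k)+\delta e_k(Y_k)$, and (5) shows that $Y$ follows (1). The claim also gives $R\le K+1$.

Finally, if $X^r=X^{r-1}$, induction on $k$ gives $\mu^{r+1}_k=\mu^r_k$ and $X^{r+1}_{k+1}=X^r_{k+1}$. All later sweeps therefore agree, and the returned path is $Y$. $\square$

We will repeatedly use the following bound, valid for $B\ge1$ and $\theta\le1/2$:
$$\sum_{r\ge0}\min\{1,B\theta^r\}\le\frac{\log B}{\log(1/\theta)}+3.\tag{6}$$
When $r=1$, the expression $e_k(X^{r-2}_k)$ means zero.

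## Appendix B. Prefix Verification

**Proof of Proposition 1.** The Hellinger affinity of the two transitions from $x$ is $\exp(-\delta\|e_k(x)\|^2/8)$. Integrating from the last step backwards, the affinity of the two $j$-step path laws is at most $e^{-j\delta\varepsilon^2/8}$. This bounds the probability that the draft and the output agree for $j$ steps.

Given the past, a round therefore advances by at most $1+8/(\delta\varepsilon^2)$ steps in expectation. The advances sum to $K$, so the expected number of rounds is at least $K/(1+8/(\delta\varepsilon^2))$. $\square$

**Proof of Proposition 2.** Let $E_j$ be the event that at least $j$ drafted states are kept. We show by backward induction that $E_j$ has probability $\alpha_j$ given these states. This holds for $j=\gamma$.

For $j<\gamma$, condition also on the unordered pair consisting of the next drafted state and its mirror image. The mirror map exchanges the two transition densities, so this pair has the same law under both. Let $\bar p$ and $\bar q$ be the conditional drafter and target laws on the pair. At one element $y^+$, they equal $1-\pi_{j+1}$ and $\pi_{j+1}$ respectively. The measure $(\alpha_j\bar q-\bar p)_+$ has mass $v_j$, all at $y^+$.

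By induction, the next drafted state equals $y$ and is kept with probability $\min\{\bar p(y),\alpha_j\bar q(y)\}$. So $E_{j+1}$ has probability $\alpha_j-v_j$. The bias of coin $j$ is fixed by the conditioning, and hence $E_j\setminus E_{j+1}$ has probability $v_j$. This completes the induction.

If $v_j>0$ and $y^+$ is drafted, then $\alpha_{j+1}=1$ and it is kept. On $E_j\setminus E_{j+1}$, the other element was therefore drafted, and its mirror image is $y^+$. Thus on $E_j$ the next output state has the sub-probability law
$$\min\{\bar p,\alpha_j\bar q\}+(\alpha_j\bar q-\bar p)_+=\alpha_j\bar q.$$
Averaging over the pair shows that, given $E_j$ and the first $j$ states, the next output state follows the target. For $j=\gamma$ this holds by construction.

Take a bounded path functional, and let $M_j$ be its target expectation given the first $j$ output states. Over one round, $M$ changes by $\sum_j\mathbf 1_{E_j}(M_{j+1}-M_j)$, which has mean zero. Iterating over rounds proves exactness. $\square$

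## Appendix C. Contractive Drafters

**Proof of Theorem 4.** Suppose that $\beta\in(0,1]$ and $\tau\ge\delta$ satisfy
$$\beta\|m_k(x)-m_k(y)\|_1\le(1-\delta/\tau)\|x-y\|_1.$$
Fix $r\ge1$, and set
$$d_k=\mathbb E\|X^r_k-X^{r-1}_k\|_1,\qquad n_k=\mathbb E\,\mathrm{ham}(X^r_k,X^{r-1}_k),$$
$$g_k=\mathbb E\|e_k(X^{r-1}_k)-e_k(X^{r-2}_k)\|_1,\qquad H_k=\mathbb E\sum_ih(\|X^r_{k,i}-X^{r-1}_{k,i}\|).$$
Write $G=\sum_{k<K}\beta^kg_k$ and $A_r=\sum_{k\le K}\beta^kn_k$.

The first identity of Lemma 8 gives $\beta d_{k+1}\le(1-\delta/\tau)d_k+\delta g_k$. Since $d_0=0$, summing yields $\sum_{k\le K}\beta^kd_k\le\tau G$.

The last inequality of Lemma 8, together with (A2) and $0\le h'\le\ell$, gives
$$2\delta n_{k+1}\le H_k-H_{k+1}+\ell\delta(Ld_k+g_k)+2\delta d_{k+1}/\ell.$$
Multiply by $\beta^{k+1}$ and sum. The terms in $H$ have a nonpositive total, because $H_0=0$ and $\beta\le1$. Taking $\ell^2=2\tau/(1+L\tau)$,
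$$A_r\le\Big(\frac{\ell(1+L\tau)}2+\frac\tau\ell\Big)G=\sqrt{2\tau(1+L\tau)}\;G.$$
By (A1), $G\le\eta A_{r-1}$ for $r\ge2$, and $G\le\eta NK$ for $r=1$. Hence $A_r\le NK\theta^r$ and
$$\Pr[R>r]\le\sum_kn_k\le\beta^{-K}NK\theta^r.$$

For (a), take $\beta=1$ and apply (6). When $N=1$, the first call makes $K$ evaluations, and call $r+1$ makes at most $A_r\le K\theta^r$ in expectation.

For (b), we may assume $\eta>0$. Take $1/\tau=L+16\eta^2$, so that $\theta\le1/2$. If $\delta>\tau/2$, the bound $R\le K+1$ suffices. Otherwise (A2) allows $\beta=(1-\delta/\tau)/(1+\delta L)$. Then $\log\beta^{-K}\le3T/\tau$, and (6) applies. $\square$

## Appendix D. Metastable Drafters

We prove Theorem 5. The constant in its hypotheses is chosen last. We use throughout that $\varepsilon\le1$ and that $\Lambda\sqrt\delta$ is small. Note that $|V'|\le\Lambda$ and $1+H\le\Lambda$.

**The weight.** Put $b(s)=-s-V'(s)$ and $\Phi(s)=s^2+2V(s)$. Let $g(s)=s$ for $s\ge0$ and $g(s)=\varrho s$ for $s<0$, with $\varrho$ chosen so that $\int ge^{-\Phi}=0$. On each half-line, $\int|s|e^{-\Phi}$ lies in $[1/(2e),1/2]$, so $\varrho\in[1/e,e]$. Define
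$$\omega(s)=2e^{\Phi(s)}\int_s^\infty ge^{-\Phi},\qquad S(s)=\int_0^s\omega.$$
Then $\omega'/2+b\omega=-g$. We have $\omega=1$ on $[1,\infty)$, $\omega=\varrho$ on $(-\infty,-1]$, and $\omega\asymp e^{2V}$ everywhere. The differential equation gives $|\omega'|\le C\Lambda\omega$ and, almost everywhere, $|\omega''|\le C\Lambda^2\omega$. In particular, $\omega(s+v)\le e^{C\Lambda|v|}\omega(s)$.

For $0\le t\le\delta$, let $S_t(s)=\mathbb ES(s+\sqrt{\delta-t}\,Z)$ with $Z$ standard normal. Put $\kappa=\varepsilon+\sqrt\delta\Lambda^2$. For $|u|\le\varepsilon$, Taylor expansion gives
$$S_t'(s)\asymp\omega(s),\qquad |S^{-1}(S_t(s))-s|\le C\delta\Lambda,\tag{7}$$
$$\big|S_0(s+\delta b(s)+\delta u)-S(s)+\delta g(s)\big|\le C\delta\kappa\,\omega(s),\tag{8}$$
$$S_0'(s+\delta b(s)+\delta u)\le(1+C\delta\Lambda^2)\,\omega(s).\tag{9}$$
In detail, Gaussian smoothing gives $S_t=S+\frac{\delta-t}2\omega'+O(\delta^{3/2}\Lambda^2\omega)$ and $S_t'=\omega+O(\delta\Lambda^2\omega)$. For $|s|\le2$ we have $|b|\le C\Lambda$, so the drift step adds a remainder $O(\delta^2\Lambda^3\omega)$ in (8) and a factor $1+O(\delta\Lambda^2)$ in (9). For $|s|>2$, the point $s+\delta b(s)=(1-\delta)s$ stays in the half-line on which $S$ is affine, so the drift step adds no remainder.

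**The quantities to compare.** Let $I^r_k=\mathbf 1\{X^r_k\ne X^{r-1}_k\}$ for $r\ge1$, and $I^0_k=1$. Put
$$W_r=\delta\sum_{k=0}^K\mathbb E[\omega(s^r_k)I^r_k].$$
Our goal is $W_r\le W_{r-1}/2$. Fix $r\ge1$, write $s_k=s^r_k$ and $s_k'=s^{r-1}_k$, and set
$$a_k^*=(\omega(s_k)+\omega(s'_k))\mathbf 1\{s_k\ne s'_k\},\qquad A=\delta\sum_{k=0}^K\mathbb Ea_k^*,$$
$$E_k=\delta\big(\kappa a_k^*+\varepsilon\,\omega(s'_k)I^{r-1}_k\big),\qquad \mathcal E=\sum_{k=0}^K\mathbb EE_k=\kappa A+\varepsilon W_{r-1}.$$

Given $\mathcal F_k$, represent step $k$ at the first site by the Brownian pair $(P_t,P'_t)$ of Appendix A. The processes
$$p_t=S_t(P_t),\qquad p'_t=S_t(P'_t),\qquad a_t=S_t'(P_t),\qquad a'_t=S_t'(P'_t)$$
are martingales. They end at $S(s_{k+1})$, $S(s'_{k+1})$, $\omega(s_{k+1})$ and $\omega(s'_{k+1})$ respectively. Before $\zeta$, we have $dp=a\,dB$ and $dp'=-a'\,dB$. The difference $p_t-p'_t$ never changes sign.

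**Step 1: the distance.** Let $D_k=|S(s_k)-S(s'_k)|$. If $s_k=s'_k$, then (9) gives $|p_0-p'_0|\le CE_k$. If $s_k\ne s'_k$, use (8) and the fact that $S-\delta g$ is increasing. In both cases,
$$\mathbb E[D_{k+1}\mid\mathcal F_k]=|p_0-p'_0|\le D_k-c\delta|s_k-s'_k|+CE_k.$$
Summing, and using $D_K\ge c|s_K-s'_K|$,
$$\mathbb ED_K+\delta\sum_{k=0}^K\mathbb E|s_k-s'_k|\le C\mathcal E.\tag{10}$$

**Step 2: a potential for the weighted time apart.** Let $\chi$ be the projection onto $[-2,2]$, and define a convex function $\Psi$ by $\Psi'(S(s))=\chi(s)$. Thus $\Psi''(S(s))=\mathbf 1\{|s|<2\}/\omega(s)$. With $D=|p-p'|$, there is a universal $C_1$ such that
$$|\Psi'(p)-\Psi'(p')|\le\min\{4,\;C_1D/(1+D)\}.$$
Let $D_*=C_2e^{2H}$ for a large universal $C_2$. Define
$$J(p,p')=\Psi(p)+\Psi(p')-2\int_0^1\Psi((1-u)p+up')\,du,$$
$$f(D)=\int_0^D\Big(\log\frac{1+D_*}{1+v}\Big)_+dv,\qquad F(p,p')=(2C_1+2)f(D)-J(p,p').$$
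Each partial derivative of $J$ is at most $|\Psi'(p)-\Psi'(p')|$ in absolute value. Hence $F$ vanishes on the diagonal, is $C(1+H)$-Lipschitz, and satisfies $F\ge-4D$.

Both $f$ and $\Psi$ have Lipschitz derivatives, so the Itô–Tanaka formula applies term by term. Before $\zeta$, the drift of $F(p_t,p'_t)$ is
$$-\frac{(C_1+1)(a+a')^2}{1+D}\mathbf 1\{D<D_*\}-\frac{\Psi''(p)a^2+\Psi''(p')a'^2}2+\int_0^1\Psi''((1-u)p+up')\big((1-u)a-ua'\big)^2du.$$
The integral is at most $C_1(a+a')^2/(1+D)$. If $D<D_*$, the first term absorbs it and leaves $-(a+a')^2/(1+D)$.

Suppose $D\ge D_*$. By (7), $D\le C(e^{2H}+|P-P'|)$, so $D\le C|P-P'|$ once $C_2$ is large. Since $a+a'\le Ce^{2H}$, the integral is then at most $C|P-P'|$.

We conclude that the drift is at most
$$-c(a+a')+C|P-P'|,\tag{11}$$
by the following three cases. They use that $a,a'\ge c$ always, and that $a\le C$ when $|P|>3/2$.

- *One of $P,P'$ lies in $[-3/2,3/2]$.* For such a point, (7) gives $\Psi''(p)a^2\ge ca$. The second term of the drift suffices.
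- *Both lie outside and $|P-P'|\ge1$.* Then $a+a'\le C|P-P'|$.
- *Both lie outside and $|P-P'|<1$.* They are on the same side, so $D\le C<D_*$. The term $-(a+a')^2/(1+D)$ suffices.

Since $a_t+a'_t$ is a positive martingale, $\mathbb E[(a_t+a'_t)\mathbf 1\{t<\zeta\}]\ge\mathbb Ea^*_{k+1}$. Also $\mathbb E|P_t-P'_t|=\mathbb E|s_{k+1}-s'_{k+1}|$. Write $F_k=F(S(s_k),S(s'_k))$. Integrating (11) gives
$$\mathbb EF_{k+1}\le\mathbb EF(p_0,p'_0)-c\delta\,\mathbb Ea^*_{k+1}+C\delta\,\mathbb E|s_{k+1}-s'_{k+1}|.\tag{12}$$

**Step 3: the drift step.** We claim that
$$F(p_0,p'_0)\le F_k+C\delta|s_k-s'_k|+C(1+H)E_k.\tag{13}$$
If $s_k=s'_k$, this follows from $|p_0-p'_0|\le CE_k$.

Otherwise drop the index $k$. By (8), we may replace $(p_0,p'_0)$ by $(S(s)-\delta g(s),S(s')-\delta g(s'))$ at a cost of $C(1+H)E_k$. Moving to this pair from $(S(s),S(s'))$ does not increase $f(D)$.

To control $J$, put $\varphi_u=S^{-1}\circ(S-u\delta g)$ for $u\in[0,1]$. This map equals $(1-u\delta)s$ for $|s|\ge2$ and moves other points by at most $C\delta$. Its derivative $(\omega-u\delta g')/(\omega\circ\varphi_u)$ therefore lies in $[0,C]$. Along the interpolation,
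$$\Big|\frac{dJ}{du}\Big|\le C\delta\,(|s|+|s'|)\,\big|\chi(\varphi_u(s))-\chi(\varphi_u(s'))\big|.$$
The last factor is at most $C\min\{1,|s-s'|\}$, and it vanishes if $s,s'\ge4$ or $s,s'\le-4$. In all other cases, $|s|+|s'|\le8+|s-s'|$. So $J$ changes by at most $C\delta|s-s'|$, which proves (13).

Sum (12) and (13), using (10), $F_0=0$ and $F_K\ge-4D_K$. This gives
$$A\le C(1+H)(\kappa A+\varepsilon W_{r-1}).$$
The quantity $A$ is finite because $\omega$ is bounded. The hypotheses make $C(1+H)\kappa\le1/2$, so
$$A\le C(1+H)\varepsilon W_{r-1}.\tag{14}$$

**Step 4: the bath.** Let $\Delta_k=\|z^r_k-z^{r-1}_k\|$ and $\xi_k=\Lambda\mathbf 1\{s_k\ne s'_k\}+2\varepsilon I^{r-1}_k$. By (2), the two bath means differ by at most $(1-\delta/\tau)\Delta_k+\delta\xi_k$.

Apply Lemma 8 with $\ell=\sqrt\tau$, and put $\tilde h(x)=h(x)+3\ell x\le4\ell x$. Since $(3+2y)(1-y)\le3-y$,
$$\mathbb E\big[\tilde h(\Delta_{k+1})+2\delta\mathbf 1\{\Delta_{k+1}>0\}\mid\mathcal F_k\big]\le\Big(1-\frac\delta{4\tau}\Big)\tilde h(\Delta_k)+6\ell\delta\xi_k.$$
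The two sites are independent given $\mathcal F_k$. By (9) and $\tau\le c\Lambda^{-2}$,
$$\mathbb E[\omega(s_{k+1})\mid\mathcal F_k]\le\Big(1+\frac\delta{4\tau}\Big)\omega(s_k).$$
Multiply the last two inequalities and sum over $k$. Using $\omega(s_k)I^{r-1}_k\le a_k^*+\omega(s'_k)I^{r-1}_k$,
$$\delta\sum_k\mathbb E[\omega(s_k)\mathbf 1\{\Delta_k>0\}]\le C\sqrt\tau\,(\Lambda A+\varepsilon W_{r-1})\le C(A+\varepsilon W_{r-1}).$$

With (14), this gives $W_r\le C(1+H)\varepsilon W_{r-1}\le W_{r-1}/2$. Since $c\le\omega\le Ce^{2H}$,
$$\sum_k\mathbb EI^r_k\le Ce^{2H}K2^{-r}.$$
This bounds both $\Pr[R>r]$ and the expected size of call $r+1$. The latter is also at most $K$. Two applications of (6) finish the proof. $\square$

## Appendix E. Second-Order Integrators

**Proof of Theorem 6.** The choice between the two couplings is $\mathcal F_k$-measurable, and each keeps $Z^r_k$ standard Gaussian given $\mathcal F_k$. Equal states and equal shifts give equal inputs. The proof of Proposition 3 therefore applies.

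Fix $r$. Let $d_k=\mathbb E\rho(X^r_k-X^{r-1}_k)$, $g_k=\mathbb E\|e_k(X^{r-1}_k)-e_k(X^{r-2}_k)\|$ and $G_r=\sum_{k<K}g_k$. Then
$$d_{k+1}\le(1-\delta/\tau)d_k+\delta g_k.$$
For unequal states, this follows from (4) and the assumption on $\rho$. For equal states, it follows from $\rho(\Sigma u)\le\|u\|$ and the first identity of Lemma 8.

Thus $\sum_kd_k\le\tau G_r$, which gives $G_{r+1}\le\theta G_r$. Also $G_1\le KM$. The first disagreement in a sweep is a rejected reflection, so Lemma 8 gives
$$\Pr[R>r]\le\sqrt\delta\,G_r\le\sqrt\delta KM\theta^{r-1}.$$
Now apply (6). $\square$

## Appendix F. The Lower Bound

**Proof of Theorem 7.** Set
$$n=\lceil\log_2(8(Q+1))\rceil,\qquad v=\frac{\varepsilon}{\sqrt{8n}},\qquad a=\frac4v\log(32nK),\qquad P=\Big\lceil\frac{5a}{\delta v}\Big\rceil.$$
The hypotheses give $2a/\tau\le v$, $\delta v\le a/4$ and $P\delta\le C\lambda^2/\varepsilon^2$. Let $J=\lfloor K/P\rfloor-1$, so that $J\ge c\varepsilon^2T/\lambda^2-2$. We may assume $J\ge1$. Divide time into phases $0,\dots,J$ of $P$ steps, extending the last to time $K$.

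*The target.* The state consists of two registers of $n$ coordinates. Let $w_0$ be the all-ones word, and let $w_1,\dots,w_J$ be independent and uniform in $\{\pm1\}^n$. Each coordinate is given a destination $y_i\in\{\pm a\}$ as follows.

- In phase $0$, all destinations are $a$.
- In phase $j\ge1$, register $j-1\bmod2$ is *held*. Its destination is $a$ times its own sign pattern, with $\mathrm{sign}(0)=1$.
- The other register is *written*. Its destination is $aw_j$ if the held register has sign pattern $w_{j-1}$, and $aw_0$ otherwise.

With $\mathrm{clip}_b$ the projection onto $[-b,b]$, define
$$e_{k,i}(x)=\mathrm{clip}_{2a}(x_i)/\tau+\mathrm{clip}_v\big((y_i-x_i)/\delta\big).$$
Then $\|e_k\|\le2v\sqrt{2n}=\varepsilon$. While $|x_i|\le2a$, the mean moves $x_i$ towards $y_i$ by $\min\{\delta v,|x_i-y_i|\}$.

*The target computes $w_J$.* Let $B_k$ be the accumulated noise in one coordinate. The exponential martingale bound and a union bound show that, with probability at least $1-4nKe^{-av/4}=7/8$,
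$$|B_k-B_l|\le a/4+\delta v(k-l)/2$$
for all coordinates and all $l<k\le K$. We work on this event.

While the destination is fixed and $|x_i|\le2a$, the deviation $\Delta=x_i-y_i$ satisfies $\Delta_{k+1}\le(\Delta_k-\delta v)_++B_{k+1}-B_k$. After $t$ such steps,
$$\Delta\le\max\{\Delta_{\mathrm{start}}+a/4-t\delta v/2,\ a/2\},$$
and the same holds for $-\Delta$. A coordinate starting in $[-3a/2,3a/2]$ thus stays in $[-2a,2a]$. It is within $a/2$ of its destination from step $P$ until that destination changes.

By induction on the phases, the held register keeps the signs $w_{j-1}$ throughout phase $j$, and the written register ends with the signs $w_j$. So $Y_K$ displays $w_J$ with probability at least $7/8$.

*A shallow algorithm does not.* Fix the algorithm's randomness. Consider a simulated run, cut off at the same budgets, in which call $r$ is answered as if the sign test failed in every phase $j>r$. Its answers up to call $r$ depend only on $w_1,\dots,w_r$.

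A query in call $r$ can be answered incorrectly only if it lies in a phase $j>r$ and displays $w_{j-1}$. That word is independent of the query, so this has probability $2^{-n}$. The real and simulated runs therefore coincide except with probability $Q2^{-n}$.

With fewer than $J$ calls, the simulated output is independent of $w_J$. The real output then displays $w_J$ with probability at most $(Q+1)2^{-n}\le1/8$. This bound is an average over the words, so it holds for some fixed choice of them. For that choice, the total variation distance is at least $7/8-1/8=3/4$. $\square$
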